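# Optimal Uniform Rates in Nonseparable Triangular Equations with Mismeasured Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu (2024) estimates the structural derivative of a nonseparable triangular model whose instrument is observed through two noisy measurements. I obtain faster uniform rates in that model and prove lower bounds. Suppose that the latent joint density has smoothness $s\ge2$, that the characteristic function of the second measurement decays no faster than $|t|^{-b}$, and that the characteristic function of the instrument decays at least as fast as $|t|^{-s-1}$ and has a bounded logarithmic derivative. The minimax uniform rate is then
$$(\log n/n)^{(s-1)/(2s+1)}+n^{-2(s-1)/(2b+1)}.$$
Endogeneity and measurement error therefore leave the rate unchanged exactly when $b\le 2s+1/2$. I also find the minimax rate for supersmooth errors of order at most one. With no condition on characteristic functions, I find it up to a power of $\log\log n$. The same rates hold for the unweighted Local Average Response.

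## 1 Introduction

This paper asks how accurately marginal effects can be estimated when the regressor is endogenous, both structural equations are nonseparable, and the instrument is mismeasured. The model is
$$Y=m(X,\epsilon),\qquad X=h(W^*,\eta),\qquad W_k=W^*+\Delta W_k\quad(k=1,2).\tag{1}$$
The data are $n$ independent draws of $(Y,X,W_1,W_2)$, and the error distributions are unknown. The targets are the structural derivative and the Local Average Response of Altonji and Matzkin (2005):
$$\rho(y,x)=\partial_xm(x,e)\big|_{e:\,m(x,e)=y},\qquad \mathbf{LAR}(x)=E[\rho(Y,X)\mid X=x].$$
In an Engel curve application, $Y$ is a budget share, $X$ is log expenditure, and $W^*$ is income, reported twice with error. Then $\rho$ is the response of one household, and the LAR is the mean response at a given expenditure.

Wu (2024) recovers the density of $(Y,X,W^*)$ by deconvolution and evaluates a formula for $\rho$ at one value of the instrument. Theorem 4 of that paper bounds the uniform error of this estimator. It gives no lower bound. The table compares that bound with the results below, at a fixed trimming level. The classes are defined in Section 2, where $\gamma$ is the growth exponent of the logarithmic derivative of $\phi_{W^*}$.

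| Errors | Wu's bound, at best | Upper bound here | Lower bound here |
|---|---|---|---|
| Ordinary smooth | $n^{-\frac{s-1}{4b+4\gamma+4}}$ | $(\frac{\log n}{n})^{\frac{s-1}{2s+1}}+n^{-\frac{2(s-1)}{2b+2\gamma+1}}$ | matching for $\gamma=0$ |
| Supersmooth, order $\beta\le1$ | $(\log n)^{-(s-1)/\beta}$ | $(\log n)^{-2(s-1)/\beta}$ | matching |
| Unrestricted | none in general; $(\log n)^{-(s-1)/2}$ if Gaussian | $(\frac{\log\log n}{\log n})^{2(s-1)}$ | $(\log n)^{-2(s-1)}$ |

In the first row the exponent always more than doubles. For example, let $s=3$, let $|\phi_{W^*}(t)|$ be of order $|t|^{-4}$, and let $\Delta W_2$ be Laplace. The bound improves from $n^{-1/14}$ to $(\log n/n)^{2/7}$, which cannot be beaten even if $X$ is known to be exogenous.

The gain comes from overidentification. The formula for $\rho$ holds at every value of the instrument, so I clear its denominators and integrate over that value. Deconvolving up to frequency $K$ leaves an error of order $K^{-(s-1)}$ in the first derivatives of the density. After integration, this error is paired with another smooth function and shrinks to $K^{-2(s-1)}$.

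This second-order term is unavoidable. A fast oscillation in the first stage can resonate with a fast oscillation in the dependence between $\epsilon$ and $\eta$. Their product contains a term that does not oscillate in $W^*$ and looks exactly like a causal effect. The lower bounds are built on this resonance.

Apart from Wu (2024), the closest work on mismeasured instruments is Schennach, White and Chalak (2012), which recovers average effects under a separable first stage. The pointwise identity that I integrate belongs to the control function literature (Chesher, 2003; Imbens and Newey, 2009), and Wu notes that it overidentifies $\rho$. Averaging to reduce dimension goes back at least to Newey (1994). Building on Chiappori, Komunjer and Kristensen (2015), Sunada (2026) averages this identity and attains the one-dimensional rate. That paper has an observed instrument, an additively separable outcome equation, and at least four derivatives. The small bias of plug-in estimators of smooth functionals is also known (Bickel and Ritov, 2003; Newey, Hsieh and Robins, 2004). Butucea (2007) studies a quadratic functional under known noise.

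The deconvolution step follows Kotlarski (1967), Li and Vuong (1998) and Schennach (2004). Rates for the latent density are given by Comte and Kappus (2015) and Kurisu and Otsu (2022). For unrestricted errors I borrow the idea of polynomial extrapolation of a Fourier transform from Meister (2007) and Capitao-Miniconi, Gassiat and Lehéricy (2024). Moving a Fourier factor between signal and noise is a lower-bound device in the spirit of Neumann (1997). These papers concern densities rather than structural derivatives.

Section 2 states the assumptions, and Section 3 gives the integrated identity. Section 4 contains the estimator and its rates. Section 5 gives the lower bounds, and Section 6 concludes. Proofs are in the Appendix.

## 2 The Model

Fix $s\ge2$, $\delta>0$ and $L\ge1$, and put $\sigma=s-1$. The $C^s$ norm bounds all derivatives of order below $s$, together with the Hölder constants of exponent $s-\lceil s\rceil+1$ of the highest ones. For a function $u$ of $w$, write $\phi_u(t)=\int e^{itw}u(w)\,dw$. For a random variable the same symbol denotes its characteristic function. I abbreviate $\phi=\phi_{W_2}$.

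**Assumption 1.** The function $m$ is continuously differentiable. Both $m$ and $h$ are strictly increasing in their scalar second arguments, and $W^*\perp(\epsilon,\eta)$.

**Assumption 2.** $E[\Delta W_1\mid W^*,\Delta W_2]=0$ and $\Delta W_2\perp(Y,X,W^*)$.

**Assumption 3.** $(Y,X,W^*)$ has a density $f$ that vanishes outside $[-L,L]^3$ and satisfies $\|f\|_{C^s(\mathbb R^3)}\le L$.

**Assumption 4.** $E|W_2|\le L$ and $E[|W_1|^{2+\delta}\mid W_2]\le L$.

Let $\mathcal P$ be the class of structures satisfying Assumptions 1–4. I use two subclasses.

* The ordinary smooth class $\mathcal P_{\rm os}(b,\gamma)$, with $b\ge s+1$ and $\gamma\ge0$, requires
$$|\phi_{W^*}(t)|\le L(1+|t|)^{-s-1},\quad |\phi(t)|\ge L^{-1}(1+|t|)^{-b},\quad \Big|\frac{\phi_{W^*}'(t)}{\phi_{W^*}(t)}\Big|\le L(1+|t|)^{\gamma}.\tag{2}$$
* The supersmooth class $\mathcal P_{\rm ss}(\beta)$, with $0<\beta\le1$, requires only $|\phi(t)|\ge L^{-1}\exp(-L|t|^\beta)$.

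Gaussian errors and errors whose characteristic functions have zeros are covered by $\mathcal P$ itself.

The conditions in (2) come from Wu's Assumptions 11 and 13, with $\gamma_\phi=-s-1$, $\gamma_2=-b$ and $\gamma_*=\gamma$. The leading case is $\gamma=0$, which holds whenever $|\phi_{W^*}|$ is bounded above and below by multiples of one power of $1+|t|$. Indeed, compact support makes $\phi_{W^*}'$ the convolution of $\phi_{W^*}$ with a Schwartz function.

Statements about $\rho(y,x)$ refer to points where it is defined, that is, where $y$ is in the range of $m(x,\cdot)$. Constants $C,c>0$ depend only on the class and on fixed auxiliary functions. Every $O_p$ statement is uniform over the class under discussion.

## 3 Identification

### 3.1 An integrated formula for the structural derivative

Let $\mathbb F(y,x,w)=\int_{-\infty}^y\int_{-\infty}^xf(y',x',w)\,dx'dy'$. With subscripts denoting derivatives, define
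$$G=\mathbb F_x,\qquad g(x,w)=G(\infty,x,w),\qquad H(x,w)=\mathbb F(\infty,x,w),\qquad p(w)=H(\infty,w).$$
Thus $g$ is the density of $(X,W^*)$ and $p$ is the density of $W^*$. I call the eleven functions
$$f,\ G,\ G_x,\ G_w,\ g,\ g_x,\ g_w,\ H,\ H_w,\ p,\ p_w$$
the *components*. Put $B=pH_w-Hp_w$, which equals $p^2\,\partial_wF_{X\mid W^*=w}(x)$ where $p>0$. Finally, set
$$N(y,x)=\int B\,\{gp\,(gG_w-Gg_w)-B\,(gG_x-Gg_x)\}\,dw,\qquad D(y,x)=\int fgB^2\,dw.\tag{3}$$

**Lemma 1.** *Under Assumptions 1 and 3, $\rho D=N$.*

**Proof.** See Appendix B.

The integrands in (3) are polynomials in the components, so no density has to be bounded away from zero inside the integral. I estimate $\rho$ on
$$\mathbb D_\tau=\{(y,x):D(y,x)\ge\tau\}.$$

These sets cover the ones used by Wu. Suppose that $f>\tau$ and $|\partial_wF_{X\mid W^*}|>\tau$ at $(y,x,w)$. The components are Lipschitz, so $f$, $g$ and $|B|$ exceed some $c(\tau)>0$ on an interval of length $c(\tau)$ around $w$. Hence $(y,x)\in\mathbb D_{\tau'}$ for some $\tau'>0$ depending only on $\tau$ and the class.

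### 3.2 The latent density

Let $\theta(t)=E[W_1e^{itW_2}]$ and $q=\theta/\phi$. Assumption 2 gives $iq=\phi_{W^*}'/\phi_{W^*}$ wherever $\phi\ne0$. On any interval around zero on which $\phi\neq0$, it follows as in Schennach (2004) that
$$d(t):=\frac1{\phi_{\Delta W_2}(t)}=\frac{\phi_{W^*}(t)}{\phi(t)}=\frac1{\phi(t)}\exp\Big(i\int_0^tq\Big),$$
$$\phi_{\mathbb F(y,x,\cdot)}(t)=d(t)\,E\big[e^{itW_2}\mathbf 1\{Y\le y,X\le x\}\big].$$
Assumption 4 gives $|\phi|\ge1/2$ on $[-t_0,t_0]$, where $t_0=1/(2L)$. The left side of the last display is an entire function, so $f$ is identified throughout $\mathcal P$.

## 4 Estimation

### 4.1 The Estimator

Let $\kappa$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $\bar\kappa(z)=\int_{-\infty}^z\kappa$. Write $\hat E$ for the sample mean, and $\hat\phi,\hat\theta$ for the sample versions of $\phi,\theta$. Given a cutoff $K$ and bandwidths $\lambda(t)$, define
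$$\hat d(t)=\frac1{\hat\phi(t)}\exp\Big(i\int_0^t\frac{\hat\theta}{\hat\phi}\Big),\qquad \hat T(y,x,t)=\hat d(t)\,\hat E\Big[e^{itW_2}\,\bar\kappa\Big(\frac{y-Y}{\lambda(t)}\Big)\bar\kappa\Big(\frac{x-X}{\lambda(t)}\Big)\Big],\tag{4}$$
$$\hat{\mathbb F}(y,x,w)=\operatorname{Re}\frac1{2\pi}\int_{-K}^Ke^{-itw}\,\hat T(y,x,t)\,dt.$$
Compute the components from $\hat{\mathbb F}$, insert them in (3), and set
$$\hat\rho=\hat N/\hat D.$$
An estimator is set to zero if one of its denominators vanishes.

The tuning depends on the class. Let $I_0=(-1,1)$ and $I_j=\{t:2^{j-1}\le|t|<2^j\}$ for $j\ge1$.

* For $\mathcal P_{\rm os}(b,\gamma)$, let $K=2^J$ be the largest power of two not exceeding $n^{1/(2b+2\gamma+1)}$. For $t\in I_j$, let
$$\lambda(t)=\lambda_j:=\big(2^{j(2b-2s-1)}\log n/n\big)^{1/(2s+1)}.$$
Higher frequencies in $w$ are noisier, so they receive more smoothing in $(y,x)$.
* For $\mathcal P_{\rm ss}(\beta)$, let $K=(\log n/(20L))^{1/\beta}$ and $\lambda=n^{-1/5}$.
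* For $\mathcal P$, let $K=\log n/(400L\log\log n)$, $\lambda=n^{-1/5}$ and $Q=\lceil15LK\rceil$. Before inverting, replace $\hat T(y,x,\cdot)$ by the polynomial of degree at most $Q$ that agrees with it at the nodes $lt_0/Q$, $0\le l\le Q$.

For averages, fix a known weight $0\le\omega(y,x)\le L$ and let
$$\mathbf{WLAR}(x)=E[\omega(Y,X)\rho(Y,X)\mid X=x].$$
The choice $\omega=1$ gives the LAR. Let $\hat f_{Y,X}$ be the ordinary product-kernel density estimator with kernel $\kappa$ and bandwidth $(\log n/n)^{1/(2s+2)}$. With $[\hat\rho]$ denoting $\hat\rho$ clipped to $[-L,L]$, set
$$\widehat{\mathbf{WLAR}}(x)=\int_{-L}^L\omega\,[\hat\rho]\,\hat f_{Y,X}\,dy\Big/\int_{-L}^L\hat f_{Y,X}\,dy.$$

### 4.2 The Asymptotic Properties of the Estimator

Define
$$r_n=\begin{cases}(\log n/n)^{(s-1)/(2s+1)}+n^{-2(s-1)/(2b+2\gamma+1)}&\text{for }\mathcal P_{\rm os}(b,\gamma),\\[2pt] (\log n)^{-2(s-1)/\beta}&\text{for }\mathcal P_{\rm ss}(\beta),\\[2pt] (\log\log n/\log n)^{2(s-1)}&\text{for }\mathcal P,\end{cases}$$
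and
$$\mathbb X_\tau=\{x: f_X(x)\ge\tau,\ \text{and } D(y,x)\ge\tau f_{Y,X}(y,x)\text{ whenever }\omega(y,x)\neq0\}.$$
The ratio $D/f_{Y,X}=E[gB^2\mid Y=y,X=x]$ measures instrument strength. The definition of $\mathbb X_\tau$ allows the density of $Y$ to approach zero, so $\omega=1$ is admissible.

**Theorem 1.** *The following hold uniformly over each of the three classes.*

*(i) If $0<\tau_n\le1$ and $r_n/\tau_n\to0$, then*
$$\sup_{\mathbb D_{\tau_n}}|\hat\rho-\rho|=O_p(r_n/\tau_n^2).$$

*(ii) If in addition $|\rho|\le L$, then for each fixed $\tau>0$,*
$$\sup_{\mathbb X_\tau}|\widehat{\mathbf{WLAR}}-\mathbf{WLAR}|=O_p(r_n).$$

**Proof.** See Appendix B.

To obtain the comparison in the Introduction, note that the bound in Wu's Theorem 4 contains the bias $h_1^{s-1}$, where $h_1$ is the deconvolution bandwidth. Wu's Assumption 15 forces $h_1^{-1}=o(n^{1/(4b+4\gamma+4)})$ in the ordinary smooth case and $h_1^{-1}=o((\log n)^{1/\beta})$ in the supersmooth case. This gives the entries in the table.

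The improvement does not come only from that restriction. Wu's ordinary smooth bound also contains a term at least as large as $n^{-1/2}h_1^{-(b+\gamma+2-s)}$. Even a freely chosen $h_1$ therefore gives at best $n^{-(s-1)/(2b+2\gamma+2)}$, which is polynomially slower than $r_n$.

One difference in assumptions matters for this comparison. I measure smoothness in all three arguments, whereas Wu's exponent refers to $w$ and the bound has no term for smoothing bias in $(y,x)$. Smoothness in $x$ must enter the rate, as Step 1 of the proof of Theorem 2 shows. The table takes Wu's bound at face value.

## 5 Optimality of the Rates

Let $\underline r_n=r_n$ for $\mathcal P_{\rm os}(b,0)$ and for $\mathcal P_{\rm ss}(\beta)$. Let $\underline r_n=(\log n)^{-2(s-1)}$ for $\mathcal P$.

**Theorem 2.** *Let $\mathcal Q$ be one of these three classes, with $L$ sufficiently large. There are $\tau,c>0$ such that, for all large $n$,*
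$$\inf_{\tilde\rho}\ \sup_{P\in\mathcal Q,\ |\rho|\le L}P\Big(\sup_{\mathbb D_\tau}|\tilde\rho-\rho|\ge c\,\underline r_n\Big)\ge\frac14,$$
*where the infimum is over all estimators. The same holds for the LAR, with the supremum over $\mathbb X_\tau$ for $\omega=1$.*

**Proof.** See Appendix B.

The proof shows more. The term $(\log n/n)^{(s-1)/(2s+1)}$ remains necessary when $W^*$ is observed and $X$ is known to be exogenous. In $\mathcal P_{\rm os}(b,0)$ this benchmark is therefore attainable if and only if $b\le2s+1/2$. The two logarithmic lower bounds hold with a known distribution of $\Delta W_2$, and for $\mathcal P$ that distribution is Gaussian.

## 6 Conclusion

Integrating the identifying equation over the latent instrument makes the deconvolution error second order. The resulting rate is minimax for ordinary smooth errors with $\gamma=0$ and for supersmooth errors of order at most one.

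Some questions remain open. I do not prove that the second term of $r_n$ is sharp when $\gamma>0$, and the bounds for unrestricted errors differ by $(\log\log n)^{2(s-1)}$. The tuning uses the class parameters. I also do not treat weights that depend on $W^*$, or exploit infinite smoothness of $f$, both of which Wu allows.

## 7 Appendix

### 7.1 Appendix A: Useful Lemmas

For $u\in L^2(\mathbb R)$, define
$$|u|_j=\|\phi_u\mathbf 1_{I_j}\|_2,\qquad \|u\|_+=\sup_{j\ge0}2^{j\sigma}|u|_j,\qquad \|u\|_-=\sum_{j\ge0}2^{-j\sigma}|u|_j.$$
These are Besov norms of orders $\sigma$ and $-\sigma$. For a component they are taken in $w$, with $(y,x)$ fixed. The next lemma collects standard facts about them.

**Lemma 2.** *(a) $\|uv\|_+\le C\|u\|_+\|v\|_+$ and $|\int uv|\le C\|u\|_-\|v\|_+$.*

*(b) Every component satisfies $\sup_{y,x}\|u\|_+\le C$.*

**Proof.** (a) Since $\sigma>1/2$, summing over blocks gives
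$$\|\phi_u\|_1\le C\|u\|_+,\qquad \|\phi_u\mathbf 1_{|t|\ge T}\|_2\le C(1+T)^{-\sigma}\|u\|_+\quad(T\ge0).$$
In the convolution $2\pi\phi_{uv}=\phi_u*\phi_v$ evaluated at $|t|\ge T$, one of the two arguments has modulus at least $T/2$. Young's inequality now gives the first claim. The second follows from Parseval's identity and the Cauchy–Schwarz inequality on each block.

(b) Each component is bounded in $C^\sigma$ and vanishes for $|w|>L$. Its difference of order $k=\lceil\sigma\rceil$ in $w$, with step $z$, therefore has $L^2$ norm at most $Cz^\sigma$ for $0<z\le1$. By Plancherel's identity, $\int|e^{-itz}-1|^{2k}|\phi_u|^2\le Cz^{2\sigma}$. Take $z=2^{-j}$ for $j\ge1$. The block $j=0$ is bounded by $C\|u\|_2$. ∎

For a component $u$, let $\hat S_u(y,x,t)$ be obtained from the sample mean in (4) by the operations that turn $\mathbb F$ into $u$, with $\partial_w$ read as multiplication by $-it$. Let $u_\lambda$ be $u$ convolved in $(y,x)$ with the product kernel of bandwidth $\lambda$.

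**Lemma 3.** *(a) Where $\phi\ne0$, $d\,E\hat S_u=\phi_{u_\lambda}$. Moreover, $|u_\lambda-u|\le C\lambda^\sigma\mathbf 1\{|w|\le L\}$.*

*(b) Fix at most $n$ bandwidths in $[n^{-1/2},1]$. On an event $\mathcal E$ whose probability tends to one, for each of these bandwidths,*
$$\sup_{y,x,\,|t|\le1/\lambda}|\hat S_u-E\hat S_u|\le C\sqrt{\frac{\log n}{n\lambda^3}},\qquad \sup_{|t|\le n}|\hat\phi-\phi|\le C\sqrt{\frac{\log n}n}.$$

**Proof.** Part (a) follows from the independence of $\Delta W_2$ and from Taylor's formula.

For (b), the orders of differentiation in $(y,x,w)$ are $(1,1,0)$, $(0,2,0)$, or $(0,k,l)$ with $k,l\in\{0,1\}$. The densities of $X$ and $(Y,X)$ are bounded. For $|t|\le1/\lambda$, each summand of $\hat S_u$ is therefore bounded by $C\lambda^{-2}$ and has variance at most $C\lambda^{-3}$. Since $n\lambda\ge\log n$, Bernstein's inequality gives the stated bound at any one point with failure probability $n^{-A}$, where $A$ can be made arbitrarily large by increasing $C$.

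Only $|y|,|x|\le L+1$ need be considered. The event $\hat E|W_2|\le n$ has probability at least $1-L/n$, and on it the centered averages are Lipschitz in $(y,x,t)$ with constants polynomial in $n$. A union bound over a grid of polynomial size proves the first inequality. The same argument applies to $\hat\phi$. ∎

Write $\zeta=\hat d/d-1$ and $Z=\hat\theta-q\hat\phi$, so that $EZ(t)=0$. Direct substitution gives
$$1+\zeta(t)=\frac{\phi(t)}{\hat\phi(t)}\exp\Big(i\int_0^t\frac Z{\hat\phi}\Big),\tag{5}$$
$$\hat d\hat S_u-\phi_u=(1+\zeta)\{\phi_{u_\lambda}-\phi_u+d\,(\hat S_u-E\hat S_u)\}+\zeta\phi_u.\tag{6}$$

**Lemma 4.** *In $\mathcal P_{\rm os}(b,\gamma)$, let $\zeta_j=\sup_{|t|\le2^j}|\zeta(t)|$. Then $\zeta_J=O_p(1)$ and $\sum_{j\le J}2^{-2j\sigma}\zeta_j=O_p(r_n)$.*

**Proof.** Put $\nu=b+\gamma+1/2$ and $z_j=2^{j\nu}n^{-1/2}$, so that $z_j\le1$ for $j\le J$. Let $k=2+\delta$ and $U=2^{j(b+\gamma)}$.

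Take an interval $I\subset[-2^j,2^j]$ of length $\ell$. Then
$$\int_I Z/\phi=\hat EV,\qquad V=W_1v_1(W_2)-v_2(W_2),$$
where $v_1(w)=\int_Ie^{itw}/\phi(t)\,dt$ and $v_2(w)=\int_Ie^{itw}q(t)/\phi(t)\,dt$. By (2) and Plancherel's identity, $\|v_l\|_\infty\le CU\ell$ and $\|v_l\|_2^2\le CU^2\ell$. The density of $W_2$ is bounded by $\sup p$. Assumption 4 thus yields
$$E|V|^2\le CU^2\ell,\qquad E|V|^k\le CU^k\ell^{k-1}.$$

For independent copies of a centered $V$, the inequality of Rosenthal (1970) states that
$$E|\hat EV|^k\le C\{(E|V|^2/n)^{k/2}+n^{1-k}E|V|^k\}.$$
Since $\ell\le n$, the right side is at most $CU^k(\ell/n)^{k/2}$.

Now split $[0,2^j]$ into $2^l$ equal intervals. The largest of the corresponding increments has $L^k$ norm at most $C2^{l/k-l/2}z_j$. These bounds are summable in $l$ because $k>2$. Expanding $t$ dyadically, and treating negative $t$ in the same way, gives
$$E\sup_{|t|\le2^j}\Big|\int_0^tZ/\phi\Big|\le Cz_j.$$

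Define the increasing sequence
$$A_j=\sup_{|t|\le2^j}\Big|\int_0^t\frac Z\phi\Big|+2\int_{-2^j}^{2^j}\frac{|Z|\,|\hat\phi-\phi|}{|\phi|^2}.$$
By Cauchy–Schwarz, the second term has mean at most $C2^{j(2b+\gamma+1)}/n\le Cz_j^2$. Hence $EA_j\le Cz_j$.

We have $K^b\sqrt{\log n/n}\le\sqrt{\log n/K}\to0$. For large $n$, the event $\mathcal E$ therefore gives $|\hat\phi|\ge|\phi|/2$ on $[-K,K]$. It follows that $|\int_0^tZ/\hat\phi|\le A_j$ for $|t|\le 2^j$, and (5) implies
$$\zeta_j\le2\exp(A_J)A_j+C2^{jb}\sqrt{\log n/n}.$$
In particular, $\zeta_J=O_p(1)$.

Separating the cases $2^j\ge\log n$ and $2^j<\log n$ shows that the last term is at most $C\{z_j+(\log n)^{b+1/2}n^{-1/2}\}$. Finally,
$$\sum_{j\le J}2^{-2j\sigma}z_j\le\begin{cases}CK^{-2\sigma}&\text{if }\nu>2\sigma,\\ Cn^{-1/2}\log n&\text{otherwise.}\end{cases}$$
All these contributions are $O(r_n)$, and Markov's inequality completes the proof. ∎

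**Lemma 5.** *In each of the three classes, every estimated component $\hat u$ satisfies*
$$\sup_{y,x}\|\hat u\|_+=O_p(1),\qquad\sup_{y,x}\|\hat u-u\|_-=O_p(r_n).$$

**Proof.** Taking real parts does not increase the block norms of $\hat u-u$, so I ignore that operation. By Lemma 2(b), the omitted frequencies $|t|\ge K$ contribute at most $C$ to $\|\hat u-u\|_+$ and at most $CK^{-2\sigma}=O(r_n)$ to $\|\hat u-u\|_-$. It remains to treat $|t|<K$.

*Ordinary smooth errors.* For $j\le J$,
$$(2^j\lambda_j)^{2s+1}=2^{2jb}\log n/n\le\log n/K\to0.\tag{7}$$
Hence Lemma 3 applies on $I_j$. There $|d|\le C2^{j(b-s-1)}$ by (2). On $\mathcal E$, the expression in braces in (6) therefore has $L^2(I_j)$ norm at most
$$C\lambda_j^\sigma+C2^{j(b-s-1/2)}\sqrt{\log n/(n\lambda_j^3)}\le C\lambda_j^\sigma.$$
Uniformly in $(y,x)$ and $j\le J$, this gives
$$|\hat u-u|_j\le C(1+\zeta_J)\lambda_j^\sigma+C\zeta_j2^{-j\sigma}.$$
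The first claim follows from (7) and Lemma 4.

For the second claim, Lemma 4 leaves only $\sum_{j\le J}(2^{-j}\lambda_j)^\sigma$ to be bounded. Observe that
$$(2^{-j}\lambda_j)^{2s+1}=2^{2j(b-2s-1)}\log n/n.$$
If $b<2s+1$, the terms decrease geometrically and the sum is $O((\log n/n)^{\sigma/(2s+1)})$. Otherwise the terms are nondecreasing, and by (7) the sum is at most
$$(J+1)K^{-2\sigma}(\log n/K)^{\sigma/(2s+1)}=o(K^{-2\sigma}).$$

*Supersmooth errors.* On $[-K,K]$ we have $|\phi|\ge cn^{-1/20}$. Hence $|d|+|q|\le Cn^{1/20}$ and $E|Z|\le Cn^{-9/20}$. Equation (5) gives $\sup|\zeta|=O_p(Kn^{-2/5})$. Equation (6) and Lemma 3 then give
$$\sup_{y,x,t}|\hat d\hat S_u-\phi_u|=O_p(n^{-1/10}).\tag{8}$$
This is smaller than every power of $1/K$, so both claims follow.

*Unrestricted errors.* The same argument proves (8) on $[0,t_0]$. Let $u$ be a component without a $w$-derivative. The derivative of order $Q+1$ of $\phi_u$ is bounded by $CL^{Q+1}$. Apply the Lagrange remainder formula to its real and imaginary parts. On $[-K,K]$, the interpolation error is at most
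$$C\frac{(2LK)^{Q+1}}{(Q+1)!}\le C\Big(\frac{2eLK}{Q+1}\Big)^{Q+1}\le Ce^{-Q}.$$
On the same interval, the absolute values of the Lagrange basis polynomials sum to at most
$$\sum_{l=0}^Q\frac{(2KQ/t_0)^Q}{l!\,(Q-l)!}\le(4eK/t_0)^Q\le(\log n)^Q\le n^{1/20}$$
for large $n$. The total error is thus $O_p(n^{-1/20}+e^{-Q})$. A $w$-derivative multiplies it by at most $K$. It is again smaller than every power of $1/K$. ∎

**The structures used for the lower bounds.** Fix the following $C^\infty$ functions:

* a density $f_0$ supported in $[-1,1]$ and equal to $1$ on $[-1/4,1/4]$;
* a function $\psi\ge0$ supported in $[-1/8,1/8]$ and equal to $1$ near zero;
* a function $\alpha$ supported in $(-1,1)$ and equal to $1$ near $[-1/2,1/2]$;
* a density $f_\eta$ supported in $[-4.9,4.9]$ and equal to $1/8$ on $[-3.1,3.1]$;
* a density $p_1$ supported in $[-0.9,0.9]$.

The bounds below remain uniform if $p_1$ and $f_\eta$ are convolved with a probability measure on $[-0.1,0.1]$. Step 3 of the proof of Theorem 2 uses this freedom.

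I also need a $C^s$ density $p_0$, supported in some interval $[3,R-1]$, such that
$$|\phi_{p_0}(t)|\ge c(1+|t|)^{-s-1},\qquad|\phi_{p_0}^{(l)}(t)|\le C(1+|t|)^{-s-1}\quad(l\le2).$$
To obtain it, start from $w_+^se^{-w}$, whose transform is a multiple of $(1-it)^{-s-1}$. A smooth cutoff far to the right changes this function by an arbitrarily small Schwartz function. Then normalize and translate.

Let $p_2$ be a $C^\infty$ density supported in $[2,R]$ and positive on $(2,R)$. Fix $\varpi\in(0,1/4)$ so small that $(1-2\varpi)|\phi_{p_0}|\ge2\varpi(|\phi_{p_1}|+|\phi_{p_2}|)$. Give $W^*$ the density
$$p=\varpi p_1+\bar p,\qquad\bar p=\varpi p_2+(1-2\varpi)p_0.$$
Then $|\phi_{W^*}|\asymp(1+|t|)^{-s-1}$ and $|\phi_{W^*}'/\phi_{W^*}|\le C$. Conditionally on all other variables, let $W_1=\pm2R$ with probabilities $\ell_\pm(W^*)$, where
$$\ell_\pm(w)=\tfrac12\pm\tfrac w{4R}\in[\tfrac14,\tfrac34].$$
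This measurement is bounded and has conditional mean $W^*$.

For large $K$ and $0\le a\le2K^{-s}$, define the structure $\mathsf S_a$ as follows. The pair $(\epsilon,\eta)$ is independent of $W^*$ and has density
$$f_0(e)f_\eta(v)\{1+a\psi'(e)\cos Kv\}.$$
The inverse of $h(w,\cdot)$ is
$$v(x,w)=x-w-a\alpha(x)\sin Kw\quad(w\le1),\qquad v(x,w)=x-20\quad(w\ge2).$$
On $1<w<2$, where $W^*$ has no mass, join these by a smooth convex combination. The outcome equation is
$$m(x,e)=e+\psi(e)c(x).$$
Here $c(x)=a\cos K(x-20)$ for $x\ge14$ and $c=c_a$ for $x\le10$, joined with a fixed smooth cutoff, where
$$c_a(x)=\frac a{2\pi}\int_0^{2\pi}(1-a\alpha'(x)\sin\vartheta)\cos\big(Kx-\vartheta-Ka\alpha(x)\sin\vartheta\big)\,d\vartheta.$$
For large $K$, Assumption 1 holds and $\rho$ is bounded.

**Lemma 6.** *Under $\mathsf S_a$,*
$$f(y,x,w)=f_0(y)\big\{\varpi p_1(w)f_\eta(x-w)\,\Gamma_a(y,x,Kw)+\bar p(w)f_\eta(x-20)\big\},\tag{9}$$
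*where $\Gamma_a(y,x,\vartheta)=\sum_j\Gamma_{a,j}(y,x)e^{ij\vartheta}=1+O(a)$. The following hold uniformly.*

*(a) $\Gamma_{a,0}=1$. For $|j|\in\{1,2\}$, $\Gamma_{a,j}=a^{|j|}\Lambda_j+O(K^2a^3)$, where $\Lambda_j=O(K^{|j|-1})$ does not depend on $a$. For $|j|\ge3$, $\Gamma_{a,j}=O(K^2a^3j^{-2})$.*

*(b) $\|f\|_{C^s}\le C$.*

*(c) For a fixed $\tau>0$ and every $|x|\le1/2$, $(0,x)\in\mathbb D_\tau$ and $x\in\mathbb X_\tau$.*

*(d) At $x_K=\pi/(2K)$, $\rho(0,x_K)=K^2a^2(1/2+o(1))$ and $\mathbf{LAR}(x_K)=\rho(0,x_K)\int\psi$.*

**Proof.** For small $c$, the change of variable $y=e+c\psi(e)$ satisfies $f_0(y)=f_0(e)$ and has Jacobian $1+c\psi'(e)$. For $w\ge2$ this Jacobian cancels the oscillating factor, which gives the second term of (9).

For $|w|\le1$ we have $f_\eta(v(x,w))=f_\eta(x-w)$. Indeed, either $\alpha(x)=0$ or both arguments lie in $[-3,3]$. This gives the first term, with
$$\Gamma_a=\frac{(1-a\alpha'(x)\sin\vartheta)\{1+a\psi'(e)\cos(Kx-\vartheta-Ka\alpha(x)\sin\vartheta)\}}{1+\psi'(e)c_a(x)},\qquad y=e+\psi(e)c_a(x).$$

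(a) The value $e$ does not depend on $\vartheta$, and the denominator is the mean of the numerator over $\vartheta$. Thus $\Gamma_{a,0}=1$ exactly. Next, $c_a=O(Ka^2)$, so $e=y+O(Ka^2)$. The numerator is therefore $1+a\Theta_1+a^2\Theta_2+O(K^2a^3)$, where
$$\Theta_1=\psi'(y)\cos(Kx-\vartheta)-\alpha'(x)\sin\vartheta,$$
$$\Theta_2=\psi'(y)\sin\vartheta\,\{K\alpha(x)\sin(Kx-\vartheta)-\alpha'(x)\cos(Kx-\vartheta)\}.$$
With $\bar\Theta_2$ denoting the mean over $\vartheta$, it follows that
$$\Gamma_a=1+a\Theta_1+a^2(\Theta_2-\bar\Theta_2)+O(K^2a^3).$$
The remainder obeys the same bound after two derivatives in $\vartheta$. The function $\Theta_1$ contains only the harmonics $\pm1$, and $\Theta_2-\bar\Theta_2$ contains only the harmonics $\pm2$. This proves (a).

(b) The function $\Gamma_a(y,x,Kw)$ depends smoothly on $y$ and on the three quantities $a\alpha'(x)\sin Kw$, $a\cos(Kx-Kw-Ka\alpha(x)\sin Kw)$ and $c_a(x)$. It equals one when these vanish, and their derivatives of order $l$ are $O(aK^l)$. Hence the derivatives of order $l$ of $\Gamma_a(y,x,Kw)-1$ are $O(aK^l)$. Interpolating between $l=\lceil s\rceil-1$ and $l=\lceil s\rceil$ bounds its $C^s$ norm by $CaK^s\le C$.

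(c) For $|x|\le1/2$ and $|w|\le1$,
$$g=\varpi p_1/8,\qquad f\ge\varpi p_1f_0(y)/16,\qquad B=-\varpi^2p_1^2(1+Ka\cos Kw)/8.$$
Thus $D\ge cf_0(y)\int p_1^6\ge c'f_0(y)$. Also $f_{Y,X}\le Cf_0(y)$ and $f_X=\varpi/8$.

(d) For $|x|\le1/2$,
$$c_a(x)=\frac{a\cos Kx}{2\pi}\int_0^{2\pi}\cos(\vartheta+Ka\sin\vartheta)\,d\vartheta=-Ka^2(1/2+o(1))\cos Kx,$$
where the $o(1)$ does not depend on $x$. Since $\psi=1$ near zero, $\rho(0,x)=c_a'(x)$.

Given $X=x$, the density of $\epsilon$ is $f_0$ plus a multiple of $\psi'$. Because $\int\psi\psi'=0$, we get $E[\psi(\epsilon)\mid X=x]=\int\psi$. This gives the formula for the LAR. ∎

### 7.2 Appendix B: Proofs of Theorems and Lemmas in the Main Text

**Proof of Lemma 1.** Put $F=G/g$ and $r=H/p$. These are the conditional distribution functions of $Y$ given $(X,W^*)$ and of $X$ given $W^*$.

By Assumption 1, $V=r(X,W^*)$ equals $F_\eta(\eta)$ almost surely, so $(\epsilon,V)\perp W^*$. Moreover, $X$ is almost surely the conditional $V$-quantile of $X$ given $W^*$. Conditioning on $(X,W^*)$ is therefore the same as conditioning on $(V,W^*)$. For fixed $e$, it follows that
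$$F(m(X,e),X,W^*)=P(\epsilon\le e\mid X,W^*)$$
is almost surely a function of $V$ alone.

On the open set $\{g>0\}$ we have $r_x>0$, so $(r,w)$ are local $C^1$ coordinates. The function $F(m(x,e),x,w)$ is $C^1$. By continuity, it does not depend on the second of these coordinates. Hence, at $y=m(x,e)$,
$$(\rho F_y+F_x)\,r_w=F_w\,r_x.$$
Multiplying by $g^2p^2B$ gives
$$\rho fgB^2=B\,\{gp\,(gG_w-Gg_w)-B\,(gG_x-Gg_x)\}.$$
Where $g=0$ we also have $G=0$, and both sides vanish. Integrate over $w$. ∎

**Proof of Theorem 1.** Both $N$ and $D$ are finite linear combinations of integrals $\int u_1\cdots u_6\,dw$ of products of components. Replace the factors by their estimates one at a time. Lemma 2 gives
$$\Big|\int\prod_l\hat u_l-\int\prod_lu_l\Big|\le C\sum_k\|\hat u_k-u_k\|_-\prod_{l\ne k}\big(\|u_l\|_++\|\hat u_l\|_+\big).$$
By Lemma 5,
$$\sup_{y,x}\big(|\hat N-N|+|\hat D-D|\big)=O_p(r_n).\tag{10}$$

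(i) On $\mathbb D_{\tau_n}$ we have $|\rho|=|N|/D\le C/\tau_n$. With probability tending to one, $\hat D\ge\tau_n/2$ throughout this set. The claim follows from (10) and
$$\hat D(\hat\rho-\rho)=\hat N-N-\rho(\hat D-D).$$

(ii) Clipping does not increase the distance to $\rho$, and it bounds that distance by $2L$. Using $D\le|\hat D|+|\hat D-D|$ and the last display,
$$D\,\big|[\hat\rho]-\rho\big|\le|\hat N-N|+3L|\hat D-D|.$$
This also holds where $\hat D=0$. Therefore $\int\omega\,|[\hat\rho]-\rho|\,f_{Y,X}\,dy=O_p(r_n)$ uniformly on $\mathbb X_\tau$.

The argument of Lemma 3, now with bias $C\lambda^s$ and summand variance $C\lambda^{-2}$, gives
$$\sup|\hat f_{Y,X}-f_{Y,X}|=O_p\big((\log n/n)^{s/(2s+2)}\big).$$
This is $O_p(r_n)$ because $s/(2s+2)>(s-1)/(2s+1)$. Since $f_X\ge\tau$ on $\mathbb X_\tau$, the claim follows. ∎

**Proof of Theorem 2.** In the ordinary smooth case, put $b_0=b-s-1\ge0$.

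*Step 1: the term $(\log n/n)^{(s-1)/(2s+1)}$.* This is the classical argument of Stone (1982). Start from $\mathsf S_0$, in which $X$ is exogenous, and give $\Delta W_2$ the characteristic function $(1+t^2)^{-b_0/2}$.

Let $x_l$ be the centers of $\lfloor1/(2\lambda)\rfloor$ disjoint open intervals of length $2\lambda$ in $[-1/2,1/2]$. The $l$th alternative replaces $c=0$ by $\lambda^s\alpha((x-x_l)/\lambda)$. The conditional density of $Y$ becomes $f_0(y)/(1+c(x)\psi'(e))$, where $y=e+c(x)\psi(e)$. The arguments for Lemma 6(b) and (c) apply, so these structures belong to $\mathcal P_{\rm os}(b,0)$ for large $L$ and satisfy (c).

Any two of the structures differ by at least $c\lambda^{s-1}$ in the supremum norm on $[-1/2,1/2]$, both for $\rho(0,\cdot)$ and for the LAR. The Kullback–Leibler divergence of each sample law from the null is at most $Cn\lambda^{2s+1}$, even if $W^*$ is observed.

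Take $\lambda=c_1(\log n/n)^{1/(2s+1)}$. For small $c_1$, the divergence is an arbitrarily small multiple of the logarithm of the number of alternatives. Fano's inequality (Tsybakov, 2009, Chapter 2) gives the lower bound. This settles the ordinary smooth case when $b\le2s+1/2$.

*Step 2: the term $n^{-2(s-1)/(2b+1)}$.* Suppose $b>2s+1/2$, so that $b_0>1$.

*The error distribution.* Let $f_U$ be the density with characteristic function
$$\varphi(t)=\tfrac12(1+t^2)^{-b_0/2}+\tfrac12(1+|t|)e^{-|t|}.$$
It is an equal mixture of a symmetrized gamma density and the density $\frac2\pi(1+u^2)^{-2}$. It has a finite mean and satisfies
$$f_U(u)\ge c(1+u^2)^{-2},\qquad\varphi(t)\ge c(1+|t|)^{-b_0},\qquad|\varphi^{(l)}(t)|\le C(1+|t|)^{-b_0}\quad(l\le2).$$
The gamma part is continuous and decays faster than every power, because all derivatives of its transform are integrable. The other part has a bounded logarithmic derivative. Hence
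$$\sup_u|f_U(u+z)/f_U(u)-1|\to0\quad\text{as }z\to0.\tag{11}$$

*The multiplier.* Fix an integer $A\ge b+1$. By Hermite interpolation, choose a real polynomial $\Pi$ that vanishes to order $A$ at $1$ and satisfies
$$\Pi(\cos1)=1,\qquad\Pi(\cos2)=\sqrt3,\qquad\Pi'(\cos1)=\Pi'(\cos2)=0.$$
Then $M(z)=1+\Pi(\cos z)^2$ is an even trigonometric polynomial with $M\ge1$ and
$$M(j)=2^{|j|},\qquad M'(j)=0\qquad(j=0,\pm1,\pm2).$$
The function $M-1$ and its first three derivatives are $O(\min(1,|z|)^A)$.

The function $M(t/K)$ is the transform of a signed measure $\mu_K$ of total mass one. This measure has finitely many atoms, with fixed weights, within $C/K$ of zero.

*The two hypotheses.* Let $a=K^{-s}$.

* Under $P_1$, the structure is $\mathsf S_a$ and $\Delta W_2$ has density $f_U*\mu_K$.
* Under $P_0$, the structure is $\mathsf S_{2a}$, with $p_0$ replaced by $p_0*\mu_K$, and $\Delta W_2$ has density $f_U$.

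For large $K$, (11) gives $f_U/2\le f_U*\mu_K\le2f_U$. The modified $\bar p$ is nonnegative, because $p_0*\mu_K\to p_0$ uniformly and $p_2$ is bounded below near the support of $p_0$. Its $C^s$ norm stays bounded, so Lemma 6 continues to hold. Since $1\le M\le C$ and $|M'|\le C$, the bounds on $\phi_{W^*}$ are preserved. Both hypotheses thus lie in $\mathcal P_{\rm os}(b,0)$ for large $L$. By Lemma 6(d), their targets differ by at least $cK^{2-2s}$.

I claim that the laws of one observation satisfy
$$\chi^2(P_1,P_0)\le CK^{-2b-1}.\tag{12}$$
Fix $(y,x)$ and the sign of $W_1$. Let $\Delta(t)$ be the Fourier transform in $w_2$ of the difference between the two observed densities. Let $\|\cdot\|_*$ be the sum of the $L^2(dt)$ norms of a function and its first two derivatives. By Plancherel's identity, the integral of the squared density difference against $(1+w_2^2)^2$ is at most $C\|\Delta\|_*^2$. The two terms of (9) occupy disjoint ranges of $x$, which I treat in turn.

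*The range $|x|\le6$.* Put $\bar f=p_1*f_\eta$ and $\Omega(w)=p_1(w)f_\eta(x-w)\ell_\pm(w)$. The observed density under $P_0$ is at least $cf_0(y)\bar f(x)(1+w_2^2)^{-2}$. By (9),
$$\Delta(t)=\varpi f_0(y)\,\varphi(t)\sum_j\phi_\Omega(t+jK)\,E_j(t),\qquad E_j(t)=\Gamma_{a,j}M(t/K)-\Gamma_{2a,j}.$$

The function $\phi_\Omega$ and its derivatives are bounded by $C\bar f(x)$. They also decay faster than every power, uniformly in $x$. Taking the geometric mean of these bounds gives, for every $k$,
$$|\phi_\Omega^{(l)}(t)|\le C_k\,\bar f(x)^{1/2}(1+|t|)^{-k}\qquad(l\le2).\tag{13}$$

For $j=0$ we have $E_0=M(t/K)-1$. By (13), this term contributes at most $Cf_0\bar f^{1/2}K^{-A}$ to $\|\Delta\|_*$.

For $|j|\in\{1,2\}$, write
$$E_j=\Gamma_{a,j}\{M(t/K)-M(-j)\}+\{2^{|j|}\Gamma_{a,j}-\Gamma_{2a,j}\}.$$
By Lemma 6(a) and $M'(-j)=0$, the function $E_j$ and its first two derivatives are bounded by
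$$C(K^{-s-2}+K^{2-3s})(1+|t+jK|)^2.$$
For $|j|\ge3$ they are bounded by $CK^{2-3s}j^{-2}$. Since $s\ge2$, we have $K^{2-3s}\le K^{-s-2}$.

For $j\ne0$, the inequality $K\le(1+|t|)(1+|t+jK|)$ gives
$$|\varphi^{(l)}(t)|\le CK^{-b_0}(1+|t+jK|)^{b_0}\qquad(l\le2).$$
Summing over $j$ and using (13),
$$\|\Delta\|_*\le Cf_0(y)\bar f(x)^{1/2}\big(K^{-A}+K^{-b_0-s-2}\big)\le Cf_0(y)\bar f(x)^{1/2}K^{-b-1}.$$
This range therefore contributes at most $CK^{-2b-2}$ to (12).

*The range $15\le x\le25$.* The observed density under $P_0$ is at least $cf_0(y)f_\eta(x-20)(1+w_2^2)^{-2}$. Multiplication by $w$ corresponds to $-i\partial_t$, so
$$\Delta(t)=f_0(y)f_\eta(x-20)\,\varphi(t)\Big\{\varpi\,\phi_{p_2\ell_\pm}(t)\big(M(t/K)-1\big)\pm\frac{i(1-2\varpi)}{4RK}\phi_{p_0}(t)M'(t/K)\Big\}.$$
Leave aside the factor $f_0f_\eta$. The first term has $\|\cdot\|_*$ norm $O(K^{-A})$. The second has norm at most
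$$CK^{-1}\big\|(1+|t|)^{-b}\min(1,|t|/K)^A\big\|_2\le CK^{-b-1/2}.$$
This range contributes at most $CK^{-2b-1}$, which proves (12).

*Conclusion of Step 2.* Take $K=C_1n^{1/(2b+1)}$ with $C_1$ large. The $\chi^2$ divergence between the sample laws is at most $\exp(CnK^{-2b-1})-1$, so their total variation distance is at most $1/4$. Every test therefore errs with probability at least $3/8$ under one of the hypotheses. An estimator accurate to less than half the separation would yield a correct test. This gives the lower bound $cK^{2-2s}\asymp n^{-2(s-1)/(2b+1)}$. Together with Step 1, it proves the ordinary smooth case.

*Step 3: the logarithmic rates.* Give $\Delta W_2$ the characteristic function
$$\varphi(t)=\exp\{1-(1+t^2)^{\beta/2}\}.$$
For $0<\beta\le1$, this is a normal variance mixture with a tempered stable mixing law. It has all moments and satisfies $\varphi(t)\ge\exp(-|t|^\beta)$. For the class $\mathcal P$, take $\beta=2$, which is Gaussian.

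Compare $\mathsf S_0$ with $\mathsf S_a$, where $a=K^{-s}$, using the same $p$ and the same error law. Both lie in the required class for large $L$, and their targets differ by at least $cK^{2-2s}$.

Let $k=\lfloor K/120\rfloor$. In both structures, convolve $p_1$ and $f_\eta$ with the law of the mean of $k$ independent uniform variables on $[-0.1,0.1]$. This is the usual construction of Ehrenpreis cutoffs (Hörmander, 1983, Chapter 1). Placing one derivative on each uniform factor bounds the derivatives of order $l\le k$ by $C(10k)^l$.

With $\Omega$ as in Step 2, Leibniz's rule gives $\|\Omega^{(k)}\|_\infty\le C(21k)^k$. Therefore
$$|\phi_\Omega(t)|\le C(21k/|t|)^k\le Ce^{-k}\qquad(|t|\ge K/2).$$

By (9), the observed densities agree for $x\ge15$. For $|x|\le6$, the transform of their difference is
$$\varpi f_0(y)\,\varphi(t)\sum_{j\ne0}\Gamma_{a,j}\,\phi_\Omega(t+jK),$$
where $\sum_{j}|\Gamma_{a,j}|\le C$. If $|t|<K/2$, every argument $t+jK$ has modulus at least $K/2$. By Fourier inversion, the densities differ uniformly by at most
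$$Ce^{-k}+C\int_{|t|\ge K/2}\varphi\le C\exp(-cK^{\min(\beta,1)}).$$

Take $K=C_1(\log n)^{1/\min(\beta,1)}$ with $C_1$ so large that this bound is at most $n^{-4}$. Integrate it over $|w_2|\le n^2$, and use $E|W_2|\le C$ on the complement. The total variation distance is $O(n^{-2})$ for one observation and $O(n^{-1})$ for the sample. The two-point argument of Step 2 gives the lower bound $cK^{2-2s}\asymp\underline r_n$. ∎

**Remark.** In these structures the instrument has no effect for $w\ge2$. This is only a convenience. Replace $v=x-20$ by $v=x-20-\varsigma w$ with $\varsigma>0$. For fixed $n$, the density $f$ converges in $C^s$ as $\varsigma\to0$, and nothing changes for $|x|\le6$. Theorem 2 therefore still holds if one also requires $\partial_wF_{X\mid W^*=w}(x)\ne0$ wherever $g(x,w)>0$.

## References

Altonji, J. G. and R. L. Matzkin (2005). Cross section and panel data estimators for nonseparable models with endogenous regressors. *Econometrica* 73.

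Bickel, P. J. and Y. Ritov (2003). Nonparametric estimators which can be "plugged-in". *Annals of Statistics* 31.

Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Annals of Statistics* 35.

Capitao-Miniconi, J., É. Gassiat and L. Lehéricy (2024). Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.

Chesher, A. (2003). Identification in nonseparable models. *Econometrica* 71.

Chiappori, P.-A., I. Komunjer and D. Kristensen (2015). Nonparametric identification and estimation of transformation models. *Journal of Econometrics* 188.

Comte, F. and J. Kappus (2015). Density deconvolution from repeated measurements without symmetry assumption on the errors. *Journal of Multivariate Analysis* 140.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.

Imbens, G. W. and W. K. Newey (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica* 77.

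Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics* 20.

Kurisu, D. and T. Otsu (2022). On the uniform convergence of deconvolution estimators from repeated measurements. *Econometric Theory* 38.

Li, T. and Q. Vuong (1998). Nonparametric estimation of the measurement error model using multiple indicators. *Journal of Multivariate Analysis* 65.

Meister, A. (2007). Deconvolving compactly supported densities. *Mathematical Methods of Statistics* 16.

Neumann, M. H. (1997). On the effect of estimating the error density in nonparametric deconvolution. *Journal of Nonparametric Statistics* 7.

Newey, W. K. (1994). Kernel estimation of partial means and a general variance estimator. *Econometric Theory* 10.

Newey, W. K., F. Hsieh and J. M. Robins (2004). Twicing kernels and a small bias property of semiparametric estimators. *Econometrica* 72.

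Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics* 8.

Schennach, S. M. (2004). Estimation of nonlinear models with measurement error. *Econometrica* 72.

Schennach, S. M., H. White and K. Chalak (2012). Local indirect least squares and average marginal effects in nonseparable structural systems. *Journal of Econometrics* 166.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10.

Sunada, K. (2026). Closed-form estimation and uniform inference in additively separable triangular models with a nonseparable first stage. arXiv:2608.22605.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wu, S. (2024). Identification and estimation of nonseparable triangular equations with mismeasured instruments. arXiv:2404.13735.
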